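# Finite-State Latent Causal Invariant Models without Additive Noise: Matching Bounds on the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Causal Invariant Model (LaCIM) of Sun et al. (2020) has a latent cause $S$ of the label and a non-causal factor $Z$, correlated through a hidden confounder. Its identifiability theory assumes that the input is an injective function of $(S,Z)$ plus additive noise. We ask what it costs to assume only that different latent distributions give different input distributions. For continuous factors, an example shows that no finite number of environments is enough. Suppose instead that $S$, $Z$, the label and the confounder take $n$, $L$, $K\le n$ and $R\le\min(n,L)$ values, and that these numbers are known. We prove that the number of environments needed to identify $S$ and $p(y|s)$, for almost every parameter, is
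$$\frac{nL}{K-1+\delta}+O(n+L),\qquad \delta=\Big(1-\frac Rn\Big)\Big(1-\frac RL\Big).$$
For fixed $K$ and $n,L\to\infty$, identifying $Z$ as well, up to a linear map, takes asymptotically the larger of this number and $L/\delta$. The first formula extends asymptotically to factors made of many small, conditionally independent coordinates.

## 1 Introduction

A predictor that relies on the context of an object can fail when the context changes. Sun et al. (2020) model this with two latent factors. Both $S$ and $Z$ generate the input $X$, while only $S$ generates the label $Y$. A hidden confounder $C$ with $R$ values correlates the factors, and their joint law varies over $m$ training environments. The mechanisms $p(x|s,z)$ and $p(y|s)$ stay fixed.

Their identifiability theorem assumes $X=f_x(S,Z)+\varepsilon_x$. Its rank condition requires $m\ge R$, and it requires $mR$ to exceed the number of sufficient statistics of each factor. In that count, confounder values partly replace environments. They leave open whether fewer environments can suffice.

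Additive noise is not part of the causal graph, and it excludes effects such as random occlusion. We determine how far the theory can go without it. We allow any channel from the latent factors to $X$ that is injective on distributions.

Our contributions are as follows. **(i) A lower bound.** With finitely many latent states, the number of environments must grow in proportion to the number of states divided by the number of classes (Theorem 4.4). **(ii) A matching upper bound.** For categorical $S$ and $Z$ with known cardinalities and generic parameters, the lower bound is attained up to $O(n+L)$, for every confounder size. Identifying $Z$ has a second threshold, which can be much larger (Theorem 4.5). **(iii) An extension.** For fixed $K$ and many small coordinates, the threshold is asymptotically $N^2/(KN-d)$, where $N$ counts the latent states and $d-1$ is the dimension of the family of priors (Theorem 4.6).

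In this setting, confounder values cost environments. With a binary label, the threshold rises from about $nL/2$ at $R=1$ to about $nL$ at $R=\min(n,L)$.

## 2 Related Work

Identifiability results for deep latent variable models usually restrict the channel. Khemakhem et al. (2020) use an injective decoder with additive noise, and Kivva et al. (2022) use a piecewise affine one. Lee et al. (2026) obtain logarithmically many environments for a linear decoder. For general channels, Tsai et al. (2024) identify the test predictor from a proxy, using at least as many domains as latent states. They also give an obstruction for continuous latent variables, and our Example 4.1 uses the same orthogonality idea. The approach of Allman et al. (2009) through Kruskal's theorem does not apply directly here, because states that share a value of $S$ have the same label distribution.

The closest results concern block term tensor decompositions (De Lathauwer, 2008). For finite $X$, the array $p^e(x,y)$ is a sum of $n$ terms of multilinear rank $(1,L,L)$. For generic unrestricted priors and at least $nL$ input values, Domanov and De Lathauwer (2020, Theorems 2.12 and 2.17) prove uniqueness if $m\ge(n-1)L+1$, or if $m\ge2L$ and $(m-1)(K-1)\ge nL$. This is our endpoint $\delta=0$. No result for unrestricted priors can go below $(n-1)L/(K-1)$. We go below it by using the confounder structure, and show how far this is possible.

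Our proofs use several known ideas. Bounding a generic rank by degenerating tangent spaces is standard for secant varieties; see Draisma (2008). So is the use of one extra measurement to pass from finitely many solutions to one; see Breiding et al. (2023). The new ingredients are the configurations of environments in Sections 6.4–6.6.

## 3 Preliminaries

**Problem Setting.** We observe the laws $P^e$ of $(X,Y)$ for $e\in[m]=\{1,\dots,m\}$. The input space is any measurable space. The label has $K\ge2$ classes, and $k=K-1$. We write $a\circ b$ for the entrywise product and $\mathbf 1_I$ for an indicator vector. Orthogonality refers to the bilinear pairing. *Generic* means outside a proper algebraic subset.

**Standard Facts.** We use four facts about complex varieties and subspaces.

- **Semicontinuity.** A linear system that depends algebraically on a point of an irreducible variety has maximal rank generically. In particular, suppose a fixed subspace always solves the system, and is the whole solution space at one point. Then it is the whole solution space generically.
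- **Terracini's lemma.** For generic points $p,p'$ of two irreducible cones, $p+p'$ is a smooth point of the closure of their sum. The tangent space there is the sum of the two tangent spaces.
- **Borel's theorem.** A torus acting on a nonempty projective variety has a fixed point.
- **Rado's theorem** (Rado, 1942; Lovász, 1977). Generic vectors $w_i\in W_i$, $i\in[t]$, span a space of dimension $\min_{J\subseteq[t]}\big(\dim\sum_{i\in J}W_i+t-|J|\big)$.

## 4 Methodology

Section 4.1 defines the model, Section 4.2 states the bounds, and Section 4.3 relates them to prediction. The theorems are proved in Section 6.

### 4.1 Latent Causal Invariant Models with a General Channel

Write $v=(s,z)$, $\mu_v=P(X\in\cdot\,|v)$ and $\phi_s(y)=p(y|s)$. The first example explains why we take finitely many states.

**Example 4.1 (Continuous factors).** Let $v\in\mathbb R^q$ have training densities $p^1,\dots,p^m$, and let $\phi$ be continuous and nonconstant. Let $X=f_x(v)+\varepsilon_x$, with $f_x$ continuous and injective and $\varepsilon_x$ Laplace. Choose bounded functions $g$ and $h\ne0$, supported in disjoint balls, with
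$$\int g=0,\qquad\int g\phi\ne0,\qquad\int h\,p^e\phi(y)=0\quad\text{for all }e,y.$$
This is possible because $h$ is subject to finitely many linear constraints. Put $\tilde\mu_v=\mu_v+t\,h(v)\int\mu_{v'}g(v')\,dv'$.

Laplace densities with centres in a bounded set have bounded ratios, so $\tilde\mu$ is a channel for small $t\neq0$. It leaves all training laws unchanged. A prior $p$ gives the same input law under $\tilde\mu$ as $p+t(\int hp)g$ gives under $\mu$. This map of $p$ is invertible, so $\tilde\mu$ is injective on distributions.

Now fix a positive continuous test density $p$ with $\int hp\ne0$. For small $t$, both priors are valid. They give the same test inputs and different label proportions.

**Definition 4.2 (Finite-state LaCIM).** Let $S$ and $Z$ have $q_s\ge1$ and $q_z\ge1$ coordinates, where coordinate $i$ takes $n_i\ge2$ values. Let $n$ and $L$ be the numbers of states of $S$ and $Z$, and put $N=nL$. A model $\theta$ consists of label probabilities $\phi_s$, linearly independent probability measures $\mu_v$, and priors
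$$p^e(v)=\sum_{c=1}^Rp^e(c)\prod_ip^e(v_i|c).$$
Its observed laws are $P^e(dx,y)=\sum_vp^e(v)\,\phi_s(y)\,\mu_v(dx)$.

These priors factorize in the same way as those of Sun et al. An injective decoder with additive noise gives independent $\mu_v$ whenever the characteristic function of the noise is nonzero almost everywhere.

**Remark.** If the channel is known to have that form, with a known noise law, then one environment generically identifies $S$. Deconvolution reveals atoms of mass $p^1(v)\phi_s(y)$, which can be grouped by their label distributions. The lower bound on identifying $S$ below therefore measures what this assumption supplies.

Let $\mathcal P_R\subseteq\mathbb C^N$ be the Zariski closure of the sums of $R$ product vectors. It is an irreducible cone that spans $\mathbb C^N$. Put
$$d=\dim\mathcal P_R,\qquad\delta=1-d/N,\qquad d_1=\dim\mathcal P_1=1+\sum_i(n_i-1).$$
The *categorical case* is $q_s=q_z=1$ with $R\le\min(n,L)$. Here the only assumption on the prior is $S\perp Z\mid C$. The cone $\mathcal P_R$ consists of the matrices of rank at most $R$, so $\delta=(1-R/n)(1-R/L)$.

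Two questions arise:

1. *How many environments identify $S$ and its effect on $Y$?*
2. *How many also give $Z$ a meaning that does not depend on $S$?*

### 4.2 Identifiability Analysis

**Definition 4.3.** Let $M_s=\operatorname{span}_z\mu_{s,z}$. Write $\theta\sim_S\tilde\theta$ if, after relabelling the states of $S$, we have $\tilde\phi_s=\phi_s$ and $\tilde M_s=M_s$ for all $s$. Write $\theta\sim_Z\tilde\theta$ if in addition $\tilde\mu_{s,z}=\sum_{z'}G_{z'z}\mu_{s,z'}$ for one invertible matrix $G$ that does not depend on $s$.

A model is *$S$-identifiable* if every model with the same coordinate sizes, the same $R$ and the same training laws is $\sim_S$-equivalent to it. Let $m_S$ be the least $m$ for which this holds for Lebesgue-almost all prior parameters and $\phi$, and for every channel allowed by Definition 4.2. Define $m_Z$ in the same way from $\sim_Z$.

The matrix $G$ cannot be avoided, since applying one linear map to $Z$ preserves the rank of every prior.

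We say that a channel has *bounded ratios* if $\mu_v\le\Lambda\mu_{v'}$ for some $\Lambda$ and all $v,v'$. This holds for finite inputs with positive probabilities, and for additive Laplace noise.

**Theorem 4.4 (Lower bound).** *For almost all prior parameters and $\phi$, and every channel with bounded ratios:*

1. *If $m\le(n-1)L/(k+\delta)$, the model is not $S$-identifiable.*
2. *In the categorical case, if $m(n-R)(L-R)<(n-1)L(L-1)$, it is not $Z$-identifiable.*

The competing channels need not have additive noise, so this does not contradict the theorem of Sun et al. Our main result is that these bounds are nearly attained.

**Theorem 4.5 (Upper bound).** *In the categorical case with $2\le K\le n$,*
$$m_S\le2+\min\Big\{L\Big\lceil\frac{n+1}{k+\delta}\Big\rceil+\Big\lceil\frac{n-1}k\Big\rceil,\ L\Big\lceil\frac{n-1}k\Big\rceil\Big\}.$$
*If also $R<\min(n,L)$, then*
$$m_Z\le\max\Big\{m_S,\ 1+\Big\lceil\frac{n-1}{n-R}\Big\lceil\frac{L^2-1}{L-R}\Big\rceil\Big\rceil\Big\}.$$

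Together, the two theorems give
$$\Big|m_S-\frac{nL}{k+\delta}\Big|\le n+2L+1.$$
For fixed $K$ and $n,L\to\infty$ they also give, uniformly in $R<\min(n,L)$,
$$m_Z=(1+o(1))\max\Big\{\frac{nL}{k+\delta},\frac L\delta\Big\}.$$
When $R=\min(n,L)$, we have $m_Z=\infty$.

For fixed $K$ and $1\ll R\ll\min(n,L)$, the first estimate becomes $m_S=nL/K+(1+o(1))R(n+L)/K^2$. Each confounder value then costs about $(n+L)/K^2$ environments. The table evaluates the bounds for $n=L=100$ and $K=2$.

| $R$ | $m_S$ | $m_Z$ |
|---|---|---|
| 1 | 5,000 to 5,301 | equal to $m_S$ |
| 50 | 7,921 to 8,201 | equal to $m_S$ |
| 99 | 9,900 to 9,902 | 980,100 to 989,902 |

**Extension to many coordinates.** With three or more coordinates, no general formula for $d$ is available. The threshold can still be expressed through $d$.

**Theorem 4.6 (Asymptotic threshold).** *Fix $K\ge2$. Along any sequence of coordinate sizes with $d_1/n\to0$, uniformly in $R$,*
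$$m_S=(1+o(1))\frac N{k+\delta}=(1+o(1))\frac{N^2}{KN-d}.$$

For $q=q_s+q_z\ge5$ binary coordinates, $d=\min\{R(q+1),2^q\}$ (Catalisano et al., 2011). Hence, if $q=o(2^{q_s})$ and $R(q+1)\le2^q$, then
$$m_S\sim\frac{4^q}{K2^q-R(q+1)}.$$
This is exponential in the latent dimension, whereas the count of Sun et al. under additive noise is linear.

### 4.3 Inference

The relation $\sim_S$ captures what is needed to adapt from unlabelled test inputs. Under any test prior, the input law has a unique decomposition $\sum_s\nu_s$ with $\nu_s\in M_s$. The joint test law is then $\sum_s\phi_s(y)\nu_s(dx)$. An $S$-identifiable model therefore determines the Bayes predictor from the test input law.

Conversely, if the test prior is unrestricted, the two models in Theorem 4.4(1) can share a test input law and have different conditional label laws. This is shown in Section 6.2.

## 5 Conclusions & Discussions

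For finite-state LaCIM, additive noise is not needed for generic identifiability. In the regimes above, the price of removing it is about $N/(K-d/N)$ environments. Restricting the confounder lowers this price, but asymptotically by no more than a factor $K/(K-1)$.

Our results concern population laws with known cardinalities, and they give no sample bound or efficient algorithm. The exact threshold inside the $O(n+L)$ window remains open, as does $m_Z$ for many coordinates.

## 6 Supplementary Materials

### 6.1 Matrix Form of the Model

Let $D_y$ be the diagonal $N\times N$ matrix with entry $\phi_s(y)$ at $(s,z)$. Then $\sum_yD_y=I$ and $P^e(\cdot,y)=\langle D_yp^e,\mu\rangle$. *Block $s$* is the set of coordinates $(s,z)$ with this value of $s$. Let $\mathfrak b$ be the space of block-diagonal matrices.

Suppose $\tilde\mu=\Gamma^{\mathsf T}\mu$ with $\Gamma$ invertible. By independence of the $\mu_v$, the two models agree in environment $e$ exactly when
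$$\Gamma\tilde D_y\tilde p^e=D_yp^e\quad\text{for all }y.\tag{1}$$
Summing over $y$ gives $\Gamma\tilde p^e=p^e$.

For almost all $\phi$, the $\phi_s$ are distinct. The joint eigenspaces of the $D_y$ are then the blocks, with joint eigenvalues $\phi_s$. Therefore
$$\theta\sim_S\tilde\theta\iff\Gamma\tilde D_y\Gamma^{-1}=D_y\ \text{ for all }y.\tag{2}$$

### 6.2 Proof of Theorem 4.4

For almost every prior parameter, the constant rank theorem gives a real manifold of valid priors through $p^e$, of dimension $d-1$. Let $\tilde p^e$ range over this manifold. Let $\Gamma$ range over the real invertible matrices whose columns sum to one. Consider
$$\Phi(\Gamma,\tilde p,\tilde\phi)=(\Gamma\tilde D_y\tilde p^e)_{e,y}.$$
The domain has dimension $N^2-N+m(d-1)+nk$. The values lie in an affine space of dimension $m(KN-1)$.

By equivariance, the rank of $d\Phi$ does not depend on $\Gamma$. It is therefore maximal at $(I,p,\phi)$ for almost all parameters. Near this point the fibre is a real manifold of dimension at least
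$$N^2-N+nk-mN(k+\delta).$$
A point of the fibre is determined by $(\Gamma,\tilde\phi)$. The pairs with $\Gamma\in\mathfrak b$ and $\tilde\phi=\phi$ form a set of dimension $nL^2-N$. This is strictly smaller when $m(k+\delta)\le(n-1)L$. So there are fibre points arbitrarily close to $(I,p,\phi)$ with $\Gamma\notin\mathfrak b$ or $\tilde\phi\ne\phi$.

At such a point put $\tilde\mu=\Gamma^{\mathsf T}\mu$. These measures are independent and have mass one. By bounded ratios, they are nonnegative when $\Gamma$ is close to $I$. We obtain a valid model with the same training laws. Since $\tilde\phi$ is close to $\phi$, an equivalence could only use the identity relabelling. Hence the models are not $\sim_S$-equivalent, which proves part 1.

By (2), some prior $p$ close to $p^1$ has $\Gamma\tilde D_y\Gamma^{-1}p\ne D_yp$ for some $y$. The vector $\Gamma^{-1}p$ is a positive prior too. These two test priors give the same input law and different joint laws, as claimed in Section 4.3.

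For part 2, fix $\phi$ and restrict $\Gamma$ to $\mathfrak b$. Then (1) reduces to $\Gamma\tilde p^e=p^e$. The same argument gives a fibre of dimension at least $nL(L-1)-m(n-R)(L-R)$. The matrices with all blocks equal form a set of dimension $L(L-1)$, which is smaller under the stated inequality. ∎

### 6.3 From a Linear System to Global Identifiability

Let $\mathcal T$ be the closure, in $\mathbb C^N\times\mathrm{Gr}(d,N)$, of the pairs $(p,T_p\mathcal P_R)$ with $p$ a smooth point. It is irreducible, and every $p\in\mathcal P_R$ occurs in some pair.

Our unknowns are $\gamma\in\mathbb C^{N\times N}$ and numbers $\dot\phi_s(y)$ with $\sum_y\dot\phi_s(y)=0$. Put $E_y=\gamma D_y-D_y\gamma+\dot D_y$, where $\dot D_y$ is built from $\dot\phi$. A pair $(p,T)\in\mathcal T$ imposes the equations
$$\gamma p\in T,\qquad E_yp=0\quad(y\in[K]).\tag{3}$$
We call the second group the *label equations*. In row $v=(s,z)$ they read
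$$\sum_{v'=(s',z')}\big(\phi_{s'}(y)-\phi_s(y)\big)\gamma_{vv'}p_{v'}+\dot\phi_s(y)p_v=0.\tag{4}$$
Let $\mathfrak g=\{\gamma\in\mathfrak b:\gamma p\in T\text{ for all }(p,T)\in\mathcal T\}$.

**Lemma 6.1.** *Suppose that for some $\phi$ and some $m$ pairs in $\mathcal T$, either the label equations have solution space $\mathfrak b\times\{0\}$, or (3) has solution space $\mathfrak g\times\{0\}$. Then $m_S\le m+1$.*

*Proof.* Each of these spaces always solves its system. By semicontinuity, for generic $\phi$ and generic $p^1,\dots,p^m\in\mathcal P_R$, every solution of (3) has $\gamma\in\mathfrak b$ and $\dot\phi=0$. In particular, every solution has $E_y=0$.

The vectors $D_yp^e$ then span $\mathbb C^N$. Indeed, if $\xi\ne0$ annihilated them all, then $\gamma=\mathbf 1\xi^{\mathsf T}\notin\mathfrak b$ would solve (3) with $\dot\phi=0$. So the training laws span the same $N$-dimensional space as the $\mu_v$. Every competing model therefore has $\tilde\mu=\Gamma^{\mathsf T}\mu$ with $\Gamma$ invertible, and satisfies (1).

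On the irreducible complex variety of triples $(\Gamma,\tilde p,\tilde\phi)$, with $\Gamma\in GL_N$ and $\tilde p\in\mathcal P_R^m$, consider
$$\Phi=(\Gamma\tilde D_y\tilde p^e)_{e,y},\qquad\Pi=(\Gamma\tilde D_y\Gamma^{-1})_y.$$
At $(I,p,\phi)$, a vector in $\ker d\Phi$ satisfies $\gamma D_yp^e+\dot D_yp^e+D_y\dot p^e=0$. Summing over $y$ gives $\dot p^e=-\gamma p^e$, and substituting gives (3). Also $d\Pi=(E_y)_y$. By equivariance, $\ker d\Phi\subseteq\ker d\Pi$ on a dense open set of smooth points.

By the fibre dimension theorem, every component of a generic fibre of $\Phi$ meets this open set. So $\Pi$ is constant on each component, and takes finitely many values on the fibre. This property is unaffected by changing $\Gamma$ or rescaling the $p^e$. Rescaled real priors are Zariski dense in $\mathcal P_R$. Hence the property holds at $(I,p,\phi)$ for almost all real parameters.

Now add one environment. By (1), the value of $\Pi$ for a competing model satisfies $(\Pi_y-D_y)p^{m+1}=0$ for all $y$. For each of the finitely many values other than $(D_y)_y$, this excludes almost every $p^{m+1}$, because the priors span $\mathbb R^N$. All the parameter sets involved are semialgebraic, so Fubini's theorem and (2) finish the proof. ∎

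### 6.4 Two Rank Lemmas

**Lemma 6.2 (Label equations).** *For each $v=(s,z)$, fix a set $Z_v$ of $\ell$ states of $Z$. Suppose that row $v$ of $\gamma$, outside block $s$, is supported on columns $(s',z')$ with $z'\in Z_v$. For generic $\phi$, the label equations at $\ell\lceil(n-1)/k\rceil+1$ generic product vectors force $\gamma\in\mathfrak b$ and $\dot\phi=0$.*

*Proof.* By semicontinuity, we may specialize separately for each row $v$. Split the states other than $s$ into $k$ parts of size at most $\lceil(n-1)/k\rceil$. Let $\phi_{s'}$ be the $y$-th unit vector on part $y$, and let $\phi_s$ be the $K$-th unit vector.

For $y\le k$, equation (4) is now a linear form in at most $\ell\lceil(n-1)/k\rceil+1$ coordinates of $p$. Its coefficients are $\dot\phi_s(y)$ and the entries of row $v$ in part $y$. Product vectors span $\mathbb C^N$, so that many generic product vectors force every coefficient to vanish. ∎

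Taking $\ell=L$ and applying Lemma 6.1 gives, for all coordinate sizes and all $R$,
$$m_S\le L\lceil(n-1)/k\rceil+2.\tag{5}$$

The next lemma combines label equations with tangency conditions on a single factor. It allows $K=1$.

**Lemma 6.3 (One factor).** *Let $U\subseteq\mathbb C^n$ contain $\mathbf 1$ and restrict bijectively to every set of $K=k+1\le n$ coordinates. Put $U_s=\{f\in U:f(s)=0\}$. Suppose that $1\le R<n$, $j\le u$, $uk\le n-1$ and*
$$ukn+j(n-R)\ge n^2-1.$$
*Choose generic $a^1,\dots,a^u\in\mathbb C^n$ and generic $R$-dimensional spaces $A^e\ni a^e$. Then only scalar matrices $g$, with rows $g_s$, satisfy both of the following:*

*(a) $g_s\perp U_s\circ a^e$ for all $s$ and all $e\le u$;*

*(b) $ga^e\in A^e$ for all $e\le j$.*

*Proof.* Put $i_0=n-uk\ge1$. For $i\le j$, let $\rho(i)$ be the generic rank of (a) together with the conditions $ga^e\in\mathbb Ca^e$ for $e\le i$. We claim that
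$$\rho(i)=ukn+i(n-1)\quad(i\le i_0),\qquad\rho(i)=n^2-1\quad(i>i_0).$$

First let $i\le i_0$, and fix $s$. Choose disjoint sets $I_1,\dots,I_u$, of size $K$ for $e\le i$ and of size $k$ for $e>i$, so that the latter avoid $s$. If $i\ge1$, we do this by putting $s$ in $I_1$. If $i=0$, we use $uk\le n-1$.

Take $a^e=\mathbf 1_{I_e}$. For $e\le i$, the space $U_s\circ a^e$ and the vector $a^e$ together span $\mathbb C^{I_e}$. For $e>i$, the space $U_s\circ a^e$ alone spans $\mathbb C^{I_e}$. So these $uk+i$ functionals on row $s$ are independent. Generically this holds for all rows at once. Each condition $ga^e\in\mathbb Ca^e$ uses $n-1$ independent combinations of the entries of $ga^e$, which proves the first formula.

Now let $i>i_0$. Take $a^1,\dots,a^{i_0}$ to be indicators of disjoint $K$-sets. The remaining set $Q$ has $(u-i_0)k$ elements. Condition (a) says that $g(f\circ a^e)=f\circ ga^e$ for all $f\in U$. Thus $g$ acts as a scalar on the coordinate space of each of these $K$-sets, and all its off-diagonal entries lie in the columns $Q$.

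Choose the remaining $a^e$ generically. They force those entries to vanish. To check this in row $s$, specialize them to indicators of sets of size at most $k$ that partition $Q\setminus\{s\}$. Hence $g$ is diagonal. It has the eigenvector $a^{i_0+1}$, which has no zero entry, so $g$ is scalar. Semicontinuity proves the second formula.

Finally, condition (b) for one $e$ consists of $n-R$ generic functionals from the space $\{g\mapsto\xi^{\mathsf T}ga^e:\xi\perp a^e\}$. Apply Rado's theorem modulo the functionals in (a). By symmetry among the $a^e$, the total rank is
$$\min_{0\le i\le j}\big(\rho(i)+(j-i)(n-R)\big)\ge n^2-1.\qquad∎$$

### 6.5 Proof of Theorem 4.5

Let $A\subseteq\mathbb C^n$ and $B\subseteq\mathbb C^L$ have dimension $R$. The matrices of rank $R$ are dense in $A\otimes B$, and they all have the tangent space
$$T(A,B)=A\otimes\mathbb C^L+\mathbb C^n\otimes B.$$
Hence $(a\otimes b,T(A,B))\in\mathcal T$ whenever $a\in A$ and $b\in B$. The annihilator of $T(A,B)$ is $A^\perp\otimes B^\perp$. The space $\mathfrak g$ contains every matrix $\operatorname{diag}(w)\otimes I+I\otimes G$.

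We often choose $u$ subsets of size $r$ in a set of size $t$ *cyclically*, that is, as consecutive runs modulo $t$. Each element then lies in at least $\lfloor ur/t\rfloor$ of them. Put $\alpha=(n-1)/(n-R)$ and $\alpha'=(L-1)/(L-R)$ when $R<\min(n,L)$.

**The bound on $m_S$.** Let $u=\lceil(n+1)/(k+\delta)\rceil$. The second term of the minimum is (5), and it is the smaller term if $uk\ge n-1$. So assume $uk\le n-2$, which implies $\delta>0$. Fix a generic $\phi$, and let $U$ be the span of the vectors $(\phi_s(y))_s$. It satisfies the hypothesis of Lemma 6.3.

Put $j=\lfloor u/\alpha'\rfloor$. Then $j>u(1-R/L)-1$, so
$$ukn+j(n-R)>un(k+\delta)-n\ge n^2.\tag{6}$$

*Step 1: $Lu$ pairs.* Split $\gamma$ into $n\times n$ matrices $\gamma^{z'z}$, where $z'$ indexes rows and $z$ indexes columns. For each $z$, choose $u$ sets $O^e\subseteq[L]\setminus\{z\}$ of size $L-R$ cyclically. Use the pairs
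$$\big(a^e\otimes\mathbf 1_z,\ T(A^e,B^e)\big),\qquad B^e=\operatorname{span}\{\mathbf 1_w:w\notin O^e\},$$
with generic $a^e\in A^e$.

Fix $z'\ne z$. In rows $(s,z')$ the last term of (4) is zero, so $\gamma^{z'z}$ satisfies condition (a) for all $u$ pairs. If $z'\in O^e$, tangency also gives $\gamma^{z'z}a^e\in A^e$. This happens for at least $j$ pairs. By (6) and Lemma 6.3, every $\gamma^{z'z}$ with $z'\ne z$ is scalar.

*Step 2: $\lceil(n-1)/k\rceil+1$ pairs.* Lemma 6.2 now applies with $Z_{(s,z)}=\{z\}$. The label equations at this many generic vectors $a\otimes b$ give $\dot\phi=0$ and
$$\gamma=I\otimes G+\operatorname{diag}\big(h(s,z)\big)$$
for some $G$ and $h$.

*Step 3: no further pairs.* The tangent spaces in Step 2 are still ours to choose. Tangency says that $h$ is orthogonal to $(a\circ A^\perp)\otimes(b\circ B^\perp)$. Since $a$ and $b$ have no zero entries, these two factors can be any spaces of sum-zero vectors, of dimensions $n-R$ and $L-R$.

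Let the first factor be spanned by $n-R$ of the vectors $\mathbf 1_s-\mathbf 1_n$, $s<n$, chosen cyclically. Let the second be generic. From (6) and $uk\le n-2$ we get $j\ge2\alpha$, so
$$u\ge2\alpha\alpha'\ge\alpha\lceil\alpha'\rceil.$$
Step 2 has more than $u$ pairs, so each $s<n$ is used at least $\lceil\alpha'\rceil$ times. The corresponding second factors span all sum-zero vectors. Hence $h(s,\cdot)-h(n,\cdot)$ is constant for each $s$, and $\gamma\in\mathfrak g$. Lemma 6.1 gives the bound.

**The bound on $m_Z$.** Let $m\ge m_S$. For almost all parameters, after relabelling, every competing model has $\Gamma=\operatorname{diag}(G_1,\dots,G_n)$ and $\Gamma\tilde p^e=p^e$. Put
$$r=\lceil(L^2-1)/(L-R)\rceil,\qquad m'=\lceil\alpha r\rceil.$$

Take $m'$ pairs $(\mathbf 1\otimes b^e,T(A^e,B^e))$ with generic $b^e\in B^e$. Let $(A^e)^\perp$ be spanned by $n-R$ cyclically chosen vectors $\mathbf 1_s-\mathbf 1_n$. For $\gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ and each $s<n$, tangency gives $(\gamma_s-\gamma_n)b^e\in B^e$ for at least $r$ values of $e$. Lemma 6.3, in dimension $L$ with $K=1$ and $u=j=r$, shows that every $\gamma_s-\gamma_n$ is scalar. Such matrices always satisfy tangency, so the same conclusion holds for $m'$ generic priors.

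Repeat the fibre argument of Lemma 6.1 with block-diagonal $\Gamma$ and
$$\Phi=(\Gamma\tilde p^e)_{e\le m'},\qquad\Pi=([G_sG_n^{-1}])_s\in PGL_L^n.$$
It leaves finitely many values of $\Pi$. For each $p$, the rank of the $n\times L$ matrix $\Gamma^{-1}p$ depends only on this value.

Suppose $G_s$ and $G_n$ are not proportional. Choose $b$ such that $G_s^{-1}b$ and $G_n^{-1}b$ are independent, and put $b$ in rows $s$ and $n$ of a matrix $p$. Since $R<\min(n,L)$, we can fill $R-1$ other rows so that $\Gamma^{-1}p$ has rank $R+1$, leaving the rest zero. The matrix $p$ has rank at most $R$. So one more generic environment excludes this value of $\Pi$.

All the $G_s$ are therefore proportional. Their columns sum to one, so they are equal. ∎

### 6.6 Proof of Theorem 4.6

The hypothesis gives $n\to\infty$, so the lower bound follows from Theorem 4.4. Fix $\varepsilon\in(0,1)$. If $\delta\le\varepsilon$, then (5) gives $m_S\le(1+\varepsilon+o(1))N/(k+\delta)$. Assume from now on that $\delta>\varepsilon$.

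Identify the states with the group $\prod_i\mathbb Z/n_i$. A *box* is a product of subsets of the coordinate ranges. The *support* of a subspace is the union of the supports of its vectors.

**Tangent spaces with controlled support.** Let $\mathcal F$ be the closure of the family of tangent spaces of $\mathcal P_{R-1}$, where $\mathcal P_0=\{0\}$. Its members have dimension between $d-d_1$ and $d$. Both $\mathcal F$ and $\mathcal T$ are invariant under $\prod_iGL_{n_i}$.

The diagonal torus has distinct weights on $\mathbb C^N$. By Borel's theorem, $\mathcal F$ therefore contains a coordinate subspace $F_0$, and with it all its translates. The support of a uniformly random translate misses any given state with probability at least $\delta$.

For every product vector $p$ and every $F\in\mathcal F$, there is a $T$ with
$$(p,T)\in\mathcal T,\qquad T\supseteq F,\qquad\dim(T/F)\le d_1.\tag{7}$$
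For generic $p$ and $F=T_{p'}\mathcal P_{R-1}$, this follows by applying Terracini's lemma at $p+\lambda p'$ and letting $\lambda\to0$. Compactness of the Grassmannian gives the remaining cases.

Now let $F$ be a translate of $F_0$, and let $p$ be supported on a box with $\beta$ states. The subtorus that is constant on each side of the box fixes $F$ and rescales $p$. It acts on the projective set of all $T$ satisfying (7), so some such $T$ is invariant. This $T$ is spanned by $F$ and at most $d_1$ weight vectors. Each weight space is a coordinate subspace of dimension at most $\beta$. Hence
$$|\operatorname{supp}T\setminus\operatorname{supp}F|\le\beta d_1.\tag{8}$$

**Step 1: making the rows sparse.** Choose an integer $t$, depending only on $\varepsilon$ and $K$, such that
$$\beta\exp(-2\varepsilon^2\beta/K)+1/t\le\varepsilon\qquad\text{for all }\beta\ge t.$$

For $n\ge t$ there is a box $I$ with $Z$ fixed and size $\beta\in[t,t^3]$, which has disjoint translates covering all but $N/t$ states. If some coordinate of $S$ has at least $t^2$ values, let that coordinate run over $t$ consecutive values. Otherwise, let whole coordinates of $S$ vary until their product first reaches $t$. In both cases, fix the other coordinates.

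Put
$$u=\Big\lceil\frac\beta{k+\delta-\varepsilon}\Big\rceil,\qquad j=\lceil(\delta-\varepsilon)u\rceil.$$
Then $1\le j\le u$, $\beta/K\le u\le\beta$ and $uk+j\ge\beta$.

By Hoeffding's inequality and averaging, there are translates $F^1,\dots,F^u$ of $F_0$ such that all but $N\exp(-2\varepsilon^2u)$ states lie outside at least $j$ of their supports. Choose a generic $\phi$ and generic product vectors $p^1,\dots,p^u$ supported on $I$. Then choose $T^e$ satisfying (7) and (8) for $(p^e,F^e)$. Call a state *bad* if it lies outside fewer than $j$ of the supports of the $T^e$. The number of bad states is at most
$$b_0=N\exp(-2\varepsilon^2u)+u\beta d_1.$$

For each translate $I+\tau$ in the packing, use the translates by $\tau$ of these $u$ pairs. In total this takes at most $N/(k+\delta-\varepsilon)+\varepsilon N$ pairs.

Fix a row $v=(s,z)$ and a box $I+\tau$ for which $v-\tau$ is not bad. Write $p^e_\tau$ for the translated vectors. Since $p^e\in T^e$ and $j\ge1$, the state $v$ lies outside this box. By (3) and (4), row $v$ of $\gamma$ annihilates
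$$\big(D_y-\phi_s(y)I_N\big)p^e_\tau\quad(e\le u,\ y\le k),\qquad p^e_\tau\quad(e\in J),$$
for some set $J$ of size $j$.

These vectors span the coordinate space of the box. To see this, split the box into $k$ parts of size at most $u$ and a last part of size at most $j$. If a state of the box has $S=s$, put it in the last part. Specialize $\phi$ to the $y$-th unit vector on part $y$, with $\phi_s$ the $K$-th unit vector. The first family then spans the first $k$ parts, and the second spans the last part modulo these. There are finitely many choices of $(v,\tau,J)$, so the generic choice of $\phi$ and the $p^e$ works for all of them.

Thus row $v$ vanishes on all but at most $b_0$ boxes. It is supported on a fixed set of at most
$$w=\lfloor\beta b_0+N/t\rfloor\le\varepsilon N+t^9d_1$$
columns.

**Step 2: making $\gamma$ block diagonal.** Row $v$ and $\dot\phi_s$ now range over a space of dimension at most $w+k$. Until the equations (4) imposed on this space imply (4) for every $p$, one more generic product vector lowers the dimension of the solutions. So $w+k$ generic product vectors force $E_y=0$ in all rows simultaneously. Since the $\phi_s$ are distinct, $\gamma\in\mathfrak b$ and $\dot\phi=0$.

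**Step 3: reducing to $\mathfrak g$.** Let $H\subseteq\mathfrak b$ be the current solution space. A block-diagonal matrix is determined by its values on the $L$ product vectors $\mathbf 1\otimes\mathbf 1_z$. One of these vectors $p$ therefore has $\dim Hp\ge\dim H/L$.

Choose a set of coordinates onto which $Hp$ projects bijectively. The support of some translate of $F_0$ misses at least a fraction $\delta$ of them. By (7), one pair then lowers $\dim H$ by at least
$$\delta\dim H/L-d_1.$$

While $\dim H\ge2Ld_1/\delta$, each such pair multiplies the dimension by at most $1-\delta/(2L)$. This phase takes at most $(4L/\delta)\ln N+1$ pairs. After it, as long as $H\ne\mathfrak g$, some pair lowers the dimension by at least one. Since $\ln N\le d_1$, we reach $\mathfrak g$ with at most $6Ld_1/\varepsilon+1$ pairs.

Lemma 6.1 now gives
$$m_S\le\frac N{k+\delta-\varepsilon}+2\varepsilon N+t^9d_1+\frac{6Ld_1}\varepsilon+k+2.$$
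The terms after $2\varepsilon N$ are $o(N)$ uniformly in $R$, because $d_1/n\to0$. Since $1\le k+\delta\le K$ and $\varepsilon$ was arbitrary, the theorem follows. ∎
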